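# A Nearly Optimal Inapproximability Bound for Stable Set Polytopes of Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For every sufficiently large constant $\Delta$ and all large $n$, we prove that some $n$-vertex graph of maximum degree at most $\Delta$ has the following property: every linear or semidefinite extended formulation that approximates its stable set polytope within a factor $\Delta/(\log\Delta)^{O(\log\log\Delta)}$ has size at least $2^{n^{1/\Delta}}$. The bound is unconditional. The unit cube already achieves the factor $\Delta+1$, so the exponent of $\Delta$ is optimal.

Braverman and Moitra [9] matched Håstad's $n^{1-\epsilon}$ hardness of clique for linear programs whose constraints do not depend on the graph. Once the constraints may depend on the graph, the factor $O(\sqrt n)$ is achievable in linear size. Our theorem shows that no such polynomial saving is possible in terms of the degree. The main ingredient is a consistency test whose two questions are almost identical, and which nevertheless finds nearly a $\mu^2$ fraction of violated pairs inside every set of questions of density $\mu$. The same reduction shows that, unless $NP\subseteq P/\mathrm{poly}$, the factor above remains hard after unlimited preprocessing of the graph.

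## 1 Introduction

### 1.1 Background

The stable set polytope $STAB(G)$ is the convex hull of the indicator vectors of the stable sets of $G$. Its best-known relaxations use edge, clique and odd-cycle inequalities, the Lovász theta body, or a lift-and-project hierarchy. All of these are *extended formulations*: projections of sets described by linear or semidefinite constraints. Since the work of Yannakakis [30] and Fiorini et al. [16], it has been possible to prove limits on all small extended formulations at once, with no complexity assumption.

Braun et al. [7] brought approximation into this theory. They showed that polynomial-size linear programs cannot approximate clique, or equivalently stable set, within $n^{1/2-\epsilon}$. Braverman and Moitra [9] raised the factor to $n^{1-\epsilon}$, in agreement with Håstad's theorem [20].

These two results concern the *uniform* model, in the terminology of [6]. One feasible region serves all $n$-vertex graphs, and the graph enters only through the objective function. They do not say how well the polytope $STAB(G)$ of a given graph can be approximated. For that problem the constraints may be chosen with full knowledge of $G$, and only the vertex weights vary. The difference is substantial. Using an algorithm of Feige and Jozeph [14], Bazzi et al. [4] observed that every graph has a linear program of size $O(n)$ with approximation factor $O(\sqrt n)$. Knowing the graph therefore saves a square root.

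### 1.2 Extended Formulations That Know the Graph

The other standard parameter for stable set is the maximum degree $\Delta$. By greedy coloring, the cube $[0,1]^n$ is a $(\Delta+1)$-approximation. Semidefinite programs of polynomial size, for fixed $\Delta$, achieve $\Delta/\log^2\Delta$ up to powers of $\log\log\Delta$ [3]. When the graph is part of the input, a sequence of hardness results shows that this is essentially best possible [29, 2, 10, 5]. In those reductions the graph changes with the instance, so they leave open the following question.

**Question 1.1.** *Does every graph of maximum degree $\Delta$ have a polynomial-size extended formulation with approximation factor about $\sqrt\Delta$, or even $O(\Delta^{0.99})$?*

Here is what is known about formulations that depend on the graph.

- [16, 17]: Exact linear formulations can require size $2^{\Omega(\sqrt n)}$, and indeed $2^{\Omega(n/\log n)}$ on graphs of bounded degree.
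- [4], using [25] for the semidefinite case: Polynomial size does not suffice for any constant factor on general graphs.
- [27]: For every fixed factor there is a degree bound at which linear and semidefinite formulations need size $2^{\Omega(n)}$.

The last result, due to Pelleriti and Pokutta, is the closest to ours. Its statement leaves the degree as an unspecified function of the factor. We determine the best possible exponent in this relation. Definitions are in Section 3, and logarithms are to base two.

**Theorem 1.2.** *There is an absolute constant $K$ with the following property. Let $\Delta$ be sufficiently large and let*
$$\rho=\frac{\Delta}{(\log\Delta)^{K\log\log\Delta}}.$$
*For every $n\ge n_0(\Delta)$ there is an $n$-vertex graph $G$ of maximum degree at most $\Delta$ such that every $\rho$-approximate linear or semidefinite extended formulation of $STAB(G)$ has size at least $2^{n^{1/\Delta}}$. This holds even if the approximation is required only for zero-one weights.*

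So the answer to Question 1.1 is no. In the worst case, a polynomial-size formulation designed for the graph improves on the cube by only a factor $\Delta^{o(1)}$. Representing each vertex by its incident edges, padded with private elements, gives the same bound for matching polytopes of $\Delta$-uniform hypergraphs with $n$ hyperedges.

The reduction also applies to algorithms with preprocessing, as studied in [14]. Write $\alpha(G[S])$ for the largest size of a stable subset of $S$.

**Theorem 1.3.** *Fix $\Delta$ and $\rho$ as in Theorem 1.2. Suppose there is a polynomial $p$ such that every $n$-vertex graph $G$ of maximum degree at most $\Delta$ has a circuit of size $p(n)$ that, given a vertex set $S$, outputs a number between $\alpha(G[S])/\rho$ and $\alpha(G[S])$. Then $NP\subseteq P/\mathrm{poly}$.*

Our graphs are obtained by the probabilistic method. We do not know whether the loss $(\log\Delta)^{O(\log\log\Delta)}$ can be made polylogarithmic. We also do not know whether the size bound can be raised to $2^{\Omega(n)}$, as in [27], at our approximation factor.

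### 1.3 The Square-Root Barrier

We first explain informally why the usual reductions stop at $\sqrt\Delta$. All the hard instances must be induced subgraphs of one graph. The natural choice is a conflict graph [13] of a fixed constraint system, in which the right-hand side $b$ selects a vertex set $S_b$. A gap of $\rho$ imposes two requirements.

First, $G[S_b]$ needs degree at least about $\rho$, or else the greedy algorithm does too well. Second, a vertex can belong to only about a $1/\rho$ fraction of the sets $S_b$. Otherwise a large stable set for one right-hand side would remain fairly large for a typical other one. Now if adjacent vertices depend on unrelated bits of $b$, only a $1/\rho$ fraction of the neighbors of a vertex survive in $S_b$. The degree of $G$ is then about $\rho^2$.

Adjacent vertices must therefore depend on almost the same bits of $b$. This precludes the usual way to get soundness $1/\rho$, which is to compare about $\log\rho$ independent pairs of equations. We use two observations instead.

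- We do not need most pairs to be inconsistent. It is enough that every set of density $\mu\approx1/\rho$ contains about a $\mu^2$ fraction of inconsistent pairs, even if it contains far more consistent ones.
- This weaker guarantee can be obtained by changing very little. Our questions are long tuples. If inconsistent pairs are rare, then resampling one coordinate reduces the typical density of the set from $\lambda$ to $\sqrt\lambda/2$, where densities are normalized to have mean one. This cannot continue for more than about $\log\log(1/\mu)$ steps.

Section 2 proves this. The remaining steps adapt known ideas.

Hiding a few checked coordinates among many goes back to Feige and Kilian [15] and is central to [23]. We compose our test with a long code under a disjointness coupling, as in [12, 11], and sparsify at random, as in [29, 2]. To keep the decoded lists short we use a density-restoring decomposition in the style of [18]. We combine it with a level inequality for global functions, of the kind developed in [21, 22], and prove the version that we need. Finally, we pass from the reduction to semidefinite programs with the rank theorem of Pelleriti and Pokutta [27], which builds on work of Kothari and Lin [24].

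## 2 A New Soundness Bound for Local Moves

A *system* is a matrix $A$ over $\mathbb F_2$ with $m$ rows, exactly three ones in each row, and no zero column. For $b\in\mathbb F_2^m$, let $val(b)$ be the largest fraction of the equations $Ay=b$ satisfied by one assignment $y$.

A *block* is a tuple $j\in J=[m]^u$ of equations. Given $b$, a *label* of $j$ chooses one of the four solutions of each of its equations. These choices are made separately, even if two of the equations share a variable.

**Definition 2.1.** A random *link* $(j,X,j')$ is generated as follows. Choose $j\in J$ uniformly. Choose a uniform variable from each of its equations, and call the resulting tuple $X$. Draw $j'$ independently from the conditional distribution of $j$ given $X$.

Since $j$ and $j'$ are independent and identically distributed given $X$, every $B\subseteq J$ satisfies
$$\Pr[j\in B,\ j'\in B]\ge \Pr[j\in B]^2. \tag{1}$$
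A label of $j$ or of $j'$ assigns a string in $\mathbb F_2^u$ to $X$. A list of labels of $j$ and a list of labels of $j'$ are *compatible* if some label from the first and some label from the second assign the same string to $X$. Lists may be empty.

**Fact 2.2.** *There is an absolute constant $c>0$ with the following property. Suppose $val(b)\le3/4$, and each block has a probability distribution on lists of at most $h$ labels. Draw a link, and then independently draw lists for $j$ and $j'$. They are compatible with probability at most $h^22^{-cu}$.*

*Proof.* Consider the game in which one prover gives a solution of a random equation, the other gives a value to a random variable of that equation, and they win if they agree. Its value is at most $11/12$. Raz's theorem [28] states that the $u$-fold parallel repetition of a two-prover game of value at most $1-\epsilon$ has value at most $2^{-cu}$, where $c>0$ depends only on $\epsilon$ and the number of answers.

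In the repeated game, let the first prover draw a list for $j$ and answer with a random member. Let the second prover sample $j'$ given $X$, draw a list for it, and answer according to a random member. A prover with an empty list answers arbitrarily. Whenever the lists are compatible, the provers win with probability at least $h^{-2}$. $\square$

We now fix the parameters in terms of one integer $h\ge2$. Let
$$\mu=2^{-h},\qquad s=\lceil\log(h+2)\rceil,\qquad\theta=\frac1{4s},\qquad T=8s2^h,$$
and let $u$ be the least integer with $h^22^{-cu}\le\theta^2/2$. Both $s$ and $u$ are $O(\log h)$.

A *context* is a tuple $C\in J^T$ of blocks. A label of $C$ consists of a label for each block. To *resample* a coordinate is to replace it by a fresh uniform block.

---

**Algorithm 1.** MOVE, **Output:** $(C,C',i,M,X)$

1. Choose $t\in[s]$ and $i\in[T]$ uniformly, and choose a link $(j,X,j')$.
2. Let $z,z'\in J^T$ have $z_i=j$ and $z'_i=j'$. In each other coordinate, give both the same independent uniform block.
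3. Obtain $C$ from $z$ by resampling a uniformly chosen coordinate, $t$ times in succession. Independently obtain $C'$ from $z'$ in the same way.
4. Let $M$ be the set of coordinates chosen in Step 3. If $i\in M$, abort. Otherwise output $(C,C',i,M,X)$.

---

An aborted run contributes zero to all the expectations below. The two contexts agree outside $M\cup\{i\}$, a set of at most $2s+1$ coordinates. Given a move, we call lists of labels of $C$ and $C'$ compatible if their restrictions to coordinate $i$ are compatible on $X$.

**Theorem 2.3.** *Suppose $val(b)\le3/4$. Give each context $C$ a nonnegative measure $\omega_C$ on lists of at most $h$ labels, with total mass $f(C)\le1$. If $\mathbf E f\ge\mu$, then*
$$\mathop{\mathbf E}_{\mathrm{MOVE}}\Big[\sum_{\Lambda,\Lambda'\ \mathrm{incompatible}}\omega_C(\Lambda)\,\omega_{C'}(\Lambda')\Big]\ge\frac{\mu^2}{2^{11}s^4}.$$

Here $\mu$ is far smaller than the soundness $2^{-cu}$ of a single link, so Fact 2.2 cannot be applied directly. We first find parts of $J^T$ on which a smoothed version of $f$ is spread out.

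A *line* in direction $i$ is a subset of $J^T$ obtained by fixing all coordinates except the $i$th. For a function $g$ and a line $L$, let $g(L)$ be the average of $g$ on $L$. Let $(Rg)(z)$ be the expected value of $g$ after resampling a uniform coordinate of $z$. For a uniformly random line $L$,
$$\mathbf E[(Rg)\,g']=\mathop{\mathbf E}_L[g(L)\,g'(L)]. \tag{2}$$

**Lemma 2.4.** *Let $f:J^T\to[0,1]$ have mean at least $\mu$. There are $t\in[s]$ and $\lambda\ge1/4$ such that at least a $\theta/(4\lambda^2)$ fraction of all lines have $R^tf>\lambda\mu$ on at least a $\theta$ fraction of their points.*

*Proof.* Let $\nu_t=R^tf/\mathbf Ef$, which has mean one. Let $\lambda_0=2^h$ and $\lambda_t=\sqrt{\lambda_{t-1}}/2$. Then
$$\lambda_t=\tfrac14\,2^{(h+2)/2^t},$$
so $\lambda_t\ge1/4$ for all $t$, and $\lambda_s\le1/2$. Define
$$B_t=\{z:\nu_t(z)>\lambda_t\},\qquad e_t=\mathbf E[\nu_t1_{B_t}],\qquad p_t=\Pr_L[1_{B_t}(L)\ge\theta].$$
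We have $e_0=0$ and $e_s\ge1-\lambda_s\ge1/2$.

By (2), $e_t=\mathbf E_L[\nu_{t-1}(L)\,1_{B_t}(L)]$. Split $\nu_{t-1}$ into its parts on and off $B_{t-1}$. The first part contributes at most $e_{t-1}$. The second part has mean at most one and is bounded by $\lambda_{t-1}$. It therefore contributes at most $\theta$ on lines with $1_{B_t}(L)<\theta$, and at most $\lambda_{t-1}p_t$ on the others. Hence
$$e_t\le e_{t-1}+\theta+\lambda_{t-1}p_t.$$
Some $t\in[s]$ has $e_t-e_{t-1}\ge1/(2s)=2\theta$. For this $t$ we get $p_t\ge\theta/\lambda_{t-1}=\theta/(4\lambda_t^2)$. Since $R^tf>\lambda_t\mu$ on $B_t$, we can take $\lambda=\lambda_t$. $\square$

*Proof of Theorem 2.3.* Take $t$ and $\lambda$ from Lemma 2.4, and let $L$ be one of the lines it provides, in direction $i$. Identify $L$ with $J$. Condition on MOVE choosing this $t$ and this line in Steps 1 and 2. The link keeps its original distribution.

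For $z\in L$, define a measure on lists of labels of $z_i$ as follows. Perform $t$ resampling steps from $z$, and discard the run if it chooses coordinate $i$. Otherwise take the measure $\omega_C$ at the resulting context and restrict each list to coordinate $i$. Average over the runs, and let $g(z)$ be the total mass of the result. Since $f\le1$,
$$g(z)\ge R^tf(z)-t/T\ge R^tf(z)-\mu/8.$$
As $\lambda\ge1/4$, we have $g\ge\lambda\mu/2$ on a set $B\subseteq L$ of density at least $\theta$.

Normalize each of these measures to a probability distribution, choosing arbitrarily where $g(z)=0$. By (1), both ends of the link lie in $B$ with probability at least $\theta^2$. By Fact 2.2, lists drawn from the normalized distributions are compatible with probability at most $\theta^2/2$. So with probability at least $\theta^2/2$, both ends lie in $B$ and the lists are incompatible.

The two walks in Step 3 are independent. The conditional expectation of the sum in the theorem is therefore at least $(\lambda\mu/2)^2\theta^2/2$. Removing the conditioning gives the lower bound
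$$\frac1s\cdot\frac{\theta}{4\lambda^2}\cdot\frac{\lambda^2\mu^2}{4}\cdot\frac{\theta^2}{2}=\frac{\mu^2}{2^{11}s^4}.\qquad\square$$

## 3 Extended Formulations for Stable Set

**Definition 3.1.** A *semidefinite extended formulation of size $r$* describes a set $Q$ as an affine image of $\{z:H_0+\sum_iz_iH_i\succeq0\}$, where the $H_i$ are real symmetric $r\times r$ matrices. It is a *$\rho$-approximate* formulation of $STAB(G)$ if $STAB(G)\subseteq Q$ and
$$\sum_{v\in S}x_v\le\rho\,\alpha(G[S])\qquad\text{for all }x\in Q\text{ and }S\subseteq V(G).$$

Linear formulations with $r$ inequalities are the case of diagonal matrices. Every $Q$ with $STAB(G)\subseteq Q\subseteq\rho\,STAB(G)$ satisfies the approximation requirement. The matrices may depend on $G$ in any way.

The positive semidefinite rank $rank_{psd}(Y)$ of a nonnegative matrix $Y$ is the least $r$ for which $Y_{ij}=\mathrm{tr}(U_iV_j)$ with positive semidefinite $r\times r$ matrices $U_i,V_j$. We use the following form of the factorization theorem.

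**Theorem 3.2.** [30, 19, 8] *Suppose $Q$ has a formulation of size $r$, the points $x_j$ lie in $Q$, and the affine functions $\ell_i$ are nonnegative on $Q$. Then the matrix $(\ell_i(x_j))_{i,j}$ has positive semidefinite rank at most $r+1$.*

A random string is *$d$-wise uniform* if every set of at most $d$ of its coordinates is uniformly distributed. Degrees of functions on $\mathbb F_2^m$ refer to real multilinear polynomials on $\{0,1\}^m$.

**Theorem 3.3.** [27, Main Theorem 1] *There are absolute constants $c_1,c_2>0$ with the following property. Let the rows $i$ and columns $j$ of a matrix $Y$ be encoded by strings $\phi(i),\psi(j)\in\mathbb F_2^m$, both $2d$-wise uniform for uniform $i$ and $j$, where $d\ge1$. Suppose $Y_{ij}=F_j(\phi(i))\in[0,1]$, where each $F_j$ has degree at most $d$. Let $j$ be uniform, and obtain $z$ from $\psi(j)$ by flipping each bit independently with probability $\epsilon\in(0,1/2)$. If $\mathbf E F_j(z)\le-\delta<0$, then*
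$$c_2\,rank_{psd}(Y)^2\ge\delta\exp(c_1d\epsilon^{3/2}).$$

In [27] the noise is parametrized by $\varrho=\sqrt{1-2\epsilon}$ and the exponent is $c_1d(1-\varrho)^{3/2}$. The form above follows because $1-\varrho\ge\epsilon$. As in [27], the encodings will come from a sparse system. We include the standard existence proof.

**Lemma 3.4.** *There is $c_0>0$ such that, for every large $m$ divisible by $40$, there are a system $A$ with $m$ rows and a vector $b_0$ for which $val(b_0)\le3/4$ and every set of at most $c_0m$ rows is linearly independent.*

*Proof.* Take three groups of $v=m/40$ variables. Let each equation choose a uniform variable from each group. A given set of $t$ rows sums to zero only if its choices in each group can be matched into equal pairs. This has probability at most $(t/v)^{3t/2}$. The expected number of nonempty zero-sum sets of size at most $c_0m$ is thus at most
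$$\sum_{1\le t\le c_0m}\big(40e\sqrt{t/v}\big)^t,$$
which is less than one for small $c_0$. Fix a matrix with no such set and delete its zero columns. For uniform $b$, Hoeffding's inequality gives $\Pr[val(b)>3/4]\le2^{3v}e^{-m/8}<1$. $\square$

## 4 A New Reduction to Stable Set

Both of our main theorems follow from one reduction, in which the graph depends on $A$ but not on $b$.

**Theorem 4.1.** *There is an absolute constant $K$ such that, for every sufficiently large $\Delta$, the following holds with $\rho=\Delta/(\log\Delta)^{K\log\log\Delta}$ and some integer $2\le k\le\Delta/2$. For every system $A$ with $m\ge m_0(\Delta)$ rows, there are a graph $G$ with $O_\Delta(m^k)$ vertices and maximum degree at most $\Delta$, a number $\tau>0$, a vertex set $S_b$ for each right-hand side $b$, and a stable set $I_y$ for each assignment $y$, such that:*

1. *For each vertex, membership in $S_b$ depends on at most $k$ bits of $b$.*
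2. *If $Ay$ and $b$ differ in at most $m/(2k)$ positions, then $|S_b\cap I_y|\ge4\rho\tau$.*
3. *If $val(b)\le3/4$, then $\alpha(G[S_b])\le\tau$.*

We keep the parameters of Section 2 and choose $h$ at the end. Let
$$k=uT,\qquad\Gamma=2^{u(2s+1)},\qquad q=512h\Gamma^2,\qquad N=m^kq^{4^k}.$$
A context is a tuple of $k$ equations. For $\beta\in\mathbb F_2^k$, let $\Sigma_\beta$ be the set of $a\in(\mathbb F_2^3)^k$ whose $l$th triple has sum $\beta_l$ for every $l$. Thus $|\Sigma_\beta|=4^k$. Write $b_C\in\mathbb F_2^k$ for the right-hand sides of the equations of $C$, and $y_C\in(\mathbb F_2^3)^k$ for the values of $y$ on their variables. The labels of $C$ under $b$ are exactly the elements of $\Sigma_{b_C}$.

**Definition 4.2.** The vertices are the triples $(C,\beta,x)$ with $C\in J^T$, $\beta\in\mathbb F_2^k$ and $x:\Sigma_\beta\to\mathbb Z_q$. Let
$$S_b=\{(C,\beta,x):\beta=b_C\},\qquad I_y=\{(C,\beta,x):y_C\in\Sigma_\beta\text{ and }x(y_C)=0\}.$$

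There are $2^kN$ vertices, and $|S_b|=N$. If $y$ satisfies a fraction $\zeta$ of the equations $Ay=b$, then
$$|S_b\cap I_y|=\zeta^kN/q. \tag{3}$$

The edges are based on the following coupling.

**Definition 4.3.** Let $\pi:\Sigma\to\Omega$ and $\pi':\Sigma'\to\Omega$ be maps whose fibers all have the same size $\sigma$, where $1\le\sigma\le\Gamma^2$. For $x\in\mathbb Z_q^\Sigma$, let $\eta(x)\in\{0,1\}^\Omega$ indicate the fibers of $\pi$ on which $x$ has a zero. Define $\eta'(x')$ from $\pi'$ in the same way. Put $p=1-(1-1/q)^\sigma\le\sigma/q\le1/2$.

The *disjoint coupling* chooses, independently for each element of $\Omega$, one of the pairs $(1,0),(0,1),(0,0)$ with probabilities $p,p,1-2p$. It then chooses $x$ and $x'$ independently and uniformly, subject to $(\eta(x),\eta'(x'))$ taking these values.

Each of $x$ and $x'$ is uniformly distributed, and they never have zeros in corresponding fibers.

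Fix a move $(C,C',i,M,X)$. Call $(\beta,\beta')$ *admissible* if the two strings agree on all blocks outside $M\cup\{i\}$. For an admissible pair, let $\pi$ map $a\in\Sigma_\beta$ to its blocks outside $M\cup\{i\}$, together with the string that its $i$th block assigns to $X$. Define $\pi'$ on $\Sigma_{\beta'}$ in the same way, using $C'$. The two maps have the same image, and all their fibers have size $2^u4^{u|M|}\le\Gamma^2$. So the disjoint coupling is defined.

**Definition 4.4.** For $v=(C,\beta,x)$ and $v'=(C',\beta',x')$, let
$$w(v,v')=N\sum\Pr[\text{MOVE outputs }(C,C',i,M,X)]\cdot\Pr[\text{the coupling outputs }(x,x')],$$
where the sum is over the moves from $C$ to $C'$ for which $(\beta,\beta')$ is admissible.

**Claim 4.5.** *The weights are symmetric, $\sum_{v'}w(v,v')\le\Gamma$ for every $v$, and $w(v,v')\le1/m$. If $v,v'\in I_y$, then $w(v,v')=0$.*

*Proof.* MOVE and the coupling are both symmetric. A given $C$ is output with probability at most $m^{-k}$, and a given $x$ with probability $q^{-4^k}$. For each move and each $\beta$, there are $2^{u(|M|+1)}\le\Gamma$ admissible choices of $\beta'$. This proves the bound on the sum.

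The last resampled block of $C'$ is uniform and independent of $C$. So a given pair $(C,C')$ is output with probability at most $m^{-k-u}$, and $w(v,v')\le1/m$.

Finally, if $v,v'\in I_y$, then $\pi(y_C)=\pi'(y_{C'})$ for every move in the sum. Thus $x$ and $x'$ have zeros in corresponding fibers, and the coupling never outputs them. $\square$

The bound on the row sums is where we pass the square-root barrier. Allowing all right-hand sides at once costs only a factor $\Gamma=2^{O(\log^2h)}$ in the degree.

Next we decode sets of vertices into short lists. For $P\subseteq\mathbb Z_q^\Sigma$, write $\Pr[P]$ for its uniform measure.

**Definition 4.6.** A nonempty set $P\subseteq\mathbb Z_q^\Sigma$ is a *piece with list* $\Lambda\subseteq\Sigma$ if $|\Lambda|\le h$ and a uniform $x\in P$ has the following properties.

- (a) It always vanishes on $\Lambda$.
- (b) Its restriction to $\Sigma\setminus\Lambda$ has density at most $2^h$ with respect to the uniform distribution.
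- (c) For every $U\subseteq\Sigma\setminus\Lambda$, it vanishes on $U$ with probability at most $(2/q)^{|U|}$.

**Claim 4.7.** *Every subset of $\mathbb Z_q^\Sigma$ is a disjoint union of pieces and a set of measure less than $\mu$.*

*Proof.* It suffices to find a piece in any set $W$ of measure at least $\mu$, remove it, and repeat. Let $W_\Lambda$ consist of the members of $W$ that vanish on $\Lambda$. Choose $\Lambda$ to maximize $(q/2)^{|\Lambda|}\Pr[W_\Lambda]$. Comparison with the empty set gives
$$\mu(2/q)^{|\Lambda|}\le\Pr[W_\Lambda]\le q^{-|\Lambda|}.$$
Hence $|\Lambda|\le h$. For $P=W_\Lambda$, property (a) is clear, and the density in (b) is at most $q^{-|\Lambda|}/\Pr[W_\Lambda]\le2^h$. Comparison with $\Lambda\cup U$ gives (c). $\square$

The proof of the next lemma occupies Section 5.

**Lemma 4.8** (Main)**.** *In the setting of Definition 4.3, let $P$ and $P'$ be pieces with lists $\Lambda$ and $\Lambda'$. If $\pi(\Lambda)\cap\pi'(\Lambda')=\emptyset$, then under the disjoint coupling*
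$$\Pr[x\in P,\ x'\in P']\ge\tfrac12\Pr[P]\Pr[P'].$$

**Corollary 4.9.** *Let $\gamma=2^{-12}s^{-4}$. If $val(b)\le3/4$ and $W\subseteq S_b$ has at least $2\mu N$ vertices, then $\sum_{v,v'\in W}w(v,v')\ge\gamma\mu^2N$.*

*Proof.* For each context $C$, apply Claim 4.7 to $W_C=\{x:(C,b_C,x)\in W\}$. Let $\omega_C(\Lambda)$ be the total measure of the pieces with list $\Lambda$. The average total mass of $\omega_C$ is at least $2\mu-\mu=\mu$.

The pair $(b_C,b_{C'})$ is admissible for every move. So the sum in the statement equals $N$ times the probability that a move, followed by its coupling, gives $x\in W_C$ and $x'\in W_{C'}$. Incompatible lists have disjoint images under $\pi$ and $\pi'$. By Lemma 4.8, this probability is at least half the expectation in Theorem 2.3. $\square$

*Proof of Theorem 4.1.* Let $D=12h/(\gamma\mu)$, and let $m$ be large in terms of $h$. Join each pair of distinct vertices independently with probability $Dw(v,v')$. By Claim 4.5 this number is at most one, and every $I_y$ is stable. Property 1 is immediate from the definition of $S_b$.

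For property 3, put $\tau=2\mu N$, which is an integer. Fix $b$ with $val(b)\le3/4$ and a set $W\subseteq S_b$ of size $\tau$. The unordered pairs of distinct vertices in $W$ have total weight at least
$$\tfrac12(\gamma\mu^2N-N/m)\ge\gamma\mu^2N/4.$$
So $W$ is stable with probability at most $\exp(-D\gamma\mu^2N/4)=\exp(-3h\mu N)$. The number of choices for $(b,W)$ is at most
$$2^m\big(e/(2\mu)\big)^{2\mu N}\le2^m\exp(2h\mu N).$$
Since $N\ge m^2$, property 3 holds with probability tending to one as $m$ grows.

For property 2, fix $b$ and $y$ as in its hypothesis, and let $W=S_b\cap I_y$. By (3), $|W|\ge N/(2q)$. The number of edges meeting $W$ is a sum of independent indicators with mean at most $D\Gamma|W|$. By the Chernoff bound, it exceeds $6D\Gamma|W|$ with probability at most $2^{-6D\Gamma|W|}$. There are at most $2^{4m}$ pairs $(b,y)$. So with probability tending to one, the degrees in every such $W$ sum to at most $12D\Gamma|W|$.

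Fix a graph with both properties, and delete all vertices of degree greater than $\Delta_h=24D\Gamma$. This preserves properties 1 and 3. Each of the sets $W=S_b\cap I_y$ just considered keeps at least half of its vertices, hence at least
$$\frac N{4q}=4\cdot\frac{2^h}{32q}\cdot\tau.$$

Finally, choose the largest $h$ with $\Delta_h\le\Delta$. We have $2^h\le\Delta_h\le2^{h+O(\log^2h)}$ and $q=2^{O(\log^2h)}$. Since $\Delta<\Delta_{h+1}$,
$$\frac{2^h}{32q}\ge\Delta\cdot2^{-O((\log\log\Delta)^2)}\ge\rho$$
for a suitable absolute constant $K$. Also $k=8us2^h\le\Delta_h/2$, because $\Gamma\ge us$ and $D\ge2^h$. $\square$

*Proof of Theorem 1.2.* Apply Theorem 4.1 to the system from Lemma 3.4. Given $n$, we can choose $m=\Omega_\Delta(n^{1/k})$ so that $G$ has at most $n$ vertices. Add isolated vertices to make the number exactly $n$.

For each assignment $y$, let
$$F_y(z)=1-\frac{|S_z\cap I_y|}{\rho\tau}.$$
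By property 1, $F_y$ has degree at most $k$. Index both rows and columns by assignments, and put
$$\phi(y')=b_0+Ay',\qquad\psi(y)=Ay,\qquad Y_{y',y}=F_y(\phi(y')).$$
Both encodings are $2d$-wise uniform for $d=\lfloor c_0m/2\rfloor\ge k$. Every row string $b$ has $val(b)=val(b_0)\le3/4$. By property 3, and since $\rho\ge1$, the entries of $Y$ lie in $[0,1]$.

Let $Q$ be a $\rho$-approximate formulation of size $r$. For every row string $b$, the affine function $1-(\rho\tau)^{-1}\sum_{v\in S_b}x_v$ is nonnegative on $Q$. The indicator vector of each $I_y$ lies in $Q$. So Theorem 3.2 gives $rank_{psd}(Y)\le r+1$.

Now obtain $z$ from $Ay$ by flipping each bit with probability $\epsilon=1/(4k)$. By Markov's inequality, with probability at least $1/2$ at most $m/(2k)$ bits are flipped. Property 2 then gives $\mathbf E|S_z\cap I_y|\ge2\rho\tau$, that is, $\mathbf EF_y(z)\le-1$. By Theorem 3.3,
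$$r+1\ge\exp(\Omega_\Delta(m))=\exp\big(\Omega_\Delta(n^{1/k})\big).$$
Since $k\le\Delta/2$, we get $r\ge2^{n^{1/\Delta}}$ for all large $n$. $\square$

*Proof of Theorem 1.3.* Austrin, Brown-Cohen and Håstad [1] proved that Max-3-Lin remains optimally hard when its factor graph is fixed. That is, for every $\epsilon>0$ there is a polynomial-time reduction from 3-SAT to systems $Ay=b$ in which $A$ depends only on the input size, satisfiable formulas give $val(b)\ge1-\epsilon$, and unsatisfiable formulas give $val(b)\le1/2+\epsilon$.

Take $\epsilon=1/(2k)\le1/4$. For each large input size, take as advice the graph of Theorem 4.1, the rules for membership in $S_b$, and the assumed circuit for this graph. All of these have polynomial size. On input $S_b$, the circuit outputs at least $4\tau$ for a satisfiable formula and at most $\tau$ for an unsatisfiable one. $\square$

## 5 The Edges Between Two Pieces

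It remains to prove Lemma 4.8. We will expand the density of the coupling as a multilinear polynomial and show that the constant term dominates.

Let $\eta$ be a finite vector of independent Bernoulli($p$) variables, and let $\xi_i=\eta_i-p$. Write $\eta_S=\prod_{i\in S}\eta_i$ and $\xi_S=\prod_{i\in S}\xi_i$. Norms are taken with respect to the distribution of $\eta$.

**Claim 5.1.** *If $F=\sum_{|S|=\ell}c_S\xi_S$, then*
$$\|F\|_{2h}^2\le(2h)^\ell\max_{|V|\le\ell h}\ \sum_Sc_S^2(2p)^{|S\setminus V|}.$$

*Proof.* Let $\tilde\eta$ be an independent copy of $\eta$. By multilinearity and Jensen's inequality, replacing $\xi$ by $\eta-\tilde\eta$ does not decrease the norm. The coordinates of $\eta-\tilde\eta$ are distributed as $\varepsilon_i\zeta_i$, where the $\varepsilon_i$ are uniform signs, the $\zeta_i$ are Bernoulli variables of mean $2p(1-p)\le2p$, and all are independent.

Bonami's inequality [26, Theorem 9.21] says that a polynomial of degree $\ell$ in uniform signs has $2h$-norm at most $(2h-1)^{\ell/2}$ times its $2$-norm. Applying it with $\zeta$ fixed gives
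$$\|F\|_{2h}^{2h}\le(2h)^{\ell h}\,\mathbf E\Big(\sum_Sc_S^2\zeta_S\Big)^h\le(2h)^{\ell h}\sum_{S_1,\dots,S_h}c_{S_1}^2\cdots c_{S_h}^2(2p)^{|S_1\cup\dots\cup S_h|}.$$
Sum over $S_h$, then $S_{h-1}$, and so on. At each step the union of the earlier sets has size at most $\ell h$, so the step contributes at most the maximum in the claim. $\square$

For a function $\varphi$ of $\eta$, let $\widehat\varphi(S)=\mathbf E[\varphi\,\xi_S]$. These coefficients are not normalized. The next lemma is a simple form of the level inequalities for global functions in [21, 22].

**Lemma 5.2.** *Let $\kappa\ge p$. Suppose $0\le\varphi\le2^h$, and $\mathbf E[\varphi\,\eta_U]\le\kappa^{|U|}$ for every set $U$, including the empty set. Then for every $\ell$,*
$$\sum_{|S|=\ell}\widehat\varphi(S)^2\le(16h\kappa)^\ell.$$

*Proof.* Let $B=16h\kappa$ and
$$Z(U,\ell)=\sum_{|S|=\ell,\ S\cap U=\emptyset}\widehat\varphi(U\cup S)^2.$$
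We prove by induction on $\ell$ that $Z(U,\ell)\le(2\kappa)^{2|U|}B^\ell$ for all $U$. The lemma is the case $U=\emptyset$.

Fix $U$ and put $a=(2\kappa)^{|U|}$. Let $\varphi_U$ be the average of $\varphi\,\xi_U$ over the coordinates in $U$. Since $|\xi_i|\le\eta_i+p$ and $\mathbf E|\xi_i|\le2p$,
$$\|\varphi_U\|_1\le(\kappa+p)^{|U|}\le a,\qquad\|\varphi_U\|_\infty\le2^h(2p)^{|U|}\le2^ha.$$
The first bound settles the case $\ell=0$.

Let $\ell\ge1$, and suppose for contradiction that $Z=Z(U,\ell)>a^2B^\ell$. Put $F=\sum_S\widehat\varphi(U\cup S)\,\xi_S$, summing over the sets of size $\ell$ that are disjoint from $U$. By Hölder's inequality,
$$Z=\mathbf E[\varphi_UF]\le\|\varphi_U\|_1^{1-1/(2h)}\|\varphi_U\|_\infty^{1/(2h)}\|F\|_{2h}\le\sqrt2\,a\,\|F\|_{2h}. \tag{4}$$
For every $U'$ disjoint from $U$, with $|U'|=i\le\ell$, we have
$$Z(U\cup U',\ell-i)\le(2\kappa)^{2i}B^{-i}Z.$$
This is trivial for $i=0$. For $i\ge1$ it follows from the induction hypothesis and our assumption on $Z$.

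Apply Claim 5.1, and group the sets $S$ according to $U'=S\cap V$. This gives
$$\|F\|_{2h}^2\le(2h)^\ell\sum_{i=0}^\ell\binom{\ell h}{i}(2\kappa)^{\ell-i}(2\kappa)^{2i}B^{-i}Z\le(4h\kappa)^\ell\Big(1+\frac1{8h}\Big)^{\ell h}Z\le(8h\kappa)^\ell Z.$$
Together with (4), we get $Z\le2a^2(8h\kappa)^\ell\le a^2B^\ell$, a contradiction. $\square$

*Proof of Lemma 4.8.* Let $\kappa=2\sigma/q$. Then $p\le\kappa$ and $h\kappa\le1/256$. Write $\eta=\eta(x)$ and $\eta'=\eta'(x')$, and let $\xi$ and $\xi'$ be their centered versions. Checking the four values of $(\eta_i,\eta_i')$ shows that the density of the disjoint coupling, relative to independent uniform $x$ and $x'$, is
$$H(x,x')=\prod_{i\in\Omega}\Big(1-\frac{\xi_i\xi_i'}{(1-p)^2}\Big).$$
Every factor is nonnegative. We must show that $\mathbf EH\ge1/2$ when $x\in P$ and $x'\in P'$ are independent and uniform.

Let $\Omega_0=\Omega\setminus(\pi(\Lambda)\cup\pi'(\Lambda'))$. Let $E$ be the event that $\eta$ vanishes on $\pi'(\Lambda')$, and let $E'$ be the event that $\eta'$ vanishes on $\pi(\Lambda)$. For $i\in\pi(\Lambda)$, property (a) gives $\eta_i=1$, so on $E'$ the $i$th factor equals $1/(1-p)\ge1$. The same holds on $E$ for $i\in\pi'(\Lambda')$. Hence
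$$H\ge1_E\,1_{E'}\prod_{i\in\Omega_0}\Big(1-\frac{\xi_i\xi_i'}{(1-p)^2}\Big). \tag{5}$$

Consider the measure on $\{0,1\}^{\Omega_0}$ that gives a string $z$ the mass $\Pr_{x\in P}[E\text{ and }\eta|_{\Omega_0}=z]$. Let $\varphi$ be its density with respect to independent Bernoulli($p$) bits. Define $\varphi'$ from $P'$ and $E'$ in the same way. The function $\varphi$ has the following three properties, and by symmetry so does $\varphi'$.

- The fibers over $\Omega_0$ avoid $\Lambda$, so property (b) gives $0\le\varphi\le2^h$.
- For $U\subseteq\Omega_0$, the event $\eta_U=1$ requires a zero in each of $|U|$ fibers. A union bound over their locations, with property (c), gives $\mathbf E[\varphi\,\eta_U]\le\sigma^{|U|}(2/q)^{|U|}=\kappa^{|U|}$.
- The images of the two lists are disjoint, so the at most $h$ fibers of $\pi$ over $\pi'(\Lambda')$ also avoid $\Lambda$. By property (c), $\mathbf E\varphi=\Pr[E]\ge1-h\kappa$.

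Expand the product in (5). By the Cauchy–Schwarz inequality at each level, Lemma 5.2, and $p\le1/2$,
$$\mathbf EH\ge\sum_{S\subseteq\Omega_0}\frac{(-1)^{|S|}}{(1-p)^{2|S|}}\,\widehat\varphi(S)\,\widehat{\varphi'}(S)\ge(1-h\kappa)^2-\sum_{\ell\ge1}(64h\kappa)^\ell\ge\Big(\frac{255}{256}\Big)^2-\frac13>\frac12.\qquad\square$$

This completes the proofs of Theorems 4.1, 1.2 and 1.3.

## References

[1] P. Austrin, J. Brown-Cohen and J. Håstad. Optimal inapproximability with universal factor graphs. *SODA*, 2021.

[2] P. Austrin, S. Khot and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 2011.

[3] N. Bansal. Approximating independent sets in sparse graphs. *SODA*, 2015.

[4] A. Bazzi, S. Fiorini, S. Pokutta and O. Svensson. No small linear program approximates vertex cover within a factor $2-\epsilon$. *Mathematics of Operations Research*, 2019.

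[5] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *CCC*, 2019.

[6] G. Braun, S. Fiorini and S. Pokutta. Average case polyhedral complexity of the maximum stable set problem. *Mathematical Programming*, 2016.

[7] G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *FOCS*, 2012.

[8] G. Braun, S. Pokutta and D. Zink. Affine reductions for LPs and SDPs. *Mathematical Programming*, 2019.

[9] M. Braverman and A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013. Also ECCC TR12-131, Revision 1.

[10] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *JACM*, 2016.

[11] I. Dinur, E. Mossel and O. Regev. Conditional hardness for approximate coloring. *SIAM J. Computing*, 2009.

[12] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 2005.

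[13] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.

[14] U. Feige and S. Jozeph. Demand queries with preprocessing. *ICALP*, 2014.

[15] U. Feige and J. Kilian. Two-prover protocols: low error at affordable rates. *SIAM J. Computing*, 2000.

[16] S. Fiorini, S. Massar, S. Pokutta, H. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *JACM*, 2015.

[17] M. Göös, R. Jain and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Computing*, 2018.

[18] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Computing*, 2016.

[19] J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 2013.

[20] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 1999.

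[21] P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS*, 2024.

[22] N. Keller, N. Lifshitz and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

[23] S. Khot, D. Minzer and M. Safra. On independent sets, 2-to-2 games, and Grassmann graphs. *STOC*, 2017.

[24] P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[25] J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[26] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[27] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[28] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.

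[29] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[30] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS*, 1991.
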